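# Contextual Linear Bandits under Hidden Missing Entries: Bayesian Oracles Can Be Intractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bandit model of Kim et al. (2023), Gaussian features receive Gaussian noise and then lose entries at random. We ask what happens when the two corruptions occur in the other order, so that the noise conceals which entries are missing. The problem remains statistically easy: regret $\tilde O(d\sqrt{KT})$ against the Bayesian oracle is attainable. However, if exponentially hard local one-way functions exist, then for every missing probability in $(0,1)$ there are instances on which the oracle earns 99% of the gain available from the true features, while every policy of circuit size $2^{cd}$ earns at most 1% of it, even knowing all parameters. These instances have sparse covariances, well-conditioned noise, and a constant signal-to-noise ratio. Conversely, the oracle can be approximated in polynomial time when that ratio is below $c/\log d$.

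## 1 INTRODUCTION

In a contextual linear bandit, an agent repeatedly chooses among $K$ arms whose mean rewards are linear in their features (Abbasi-Yadkori et al., 2011). When the features are corrupted, a natural benchmark is the *Bayesian oracle*, which ranks the arms by posterior mean reward. Kim et al. (2023) analyzed this oracle for observations $(z+\varepsilon)\circ m$, where the feature $z$ and the noise $\varepsilon$ are Gaussian and the mask $m$ has independent Bernoulli entries. Their oracle solves one linear system per arm, and they learn it efficiently.

Two of their motivations are entries lost through error and noise added for privacy. When both occur, the loss will often come first: an incomplete profile is filled with zeros and then privatized. The agent observes
$$x=z\circ m+\varepsilon .$$
The ingredients are unchanged, but a missing entry no longer appears as a zero. Does the order of the two corruptions matter?

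In this paper, we show that it can make the difference between polynomial and exponential time. The new oracle averages over $2^d$ masks, and under a cryptographic assumption no subexponential policy is guaranteed even a small fraction of its gain.

**Related work.** Bandits with missing features have also been studied by Jang et al. (2022), Yan et al. (2025), and Dasarathy et al. (2026), and prediction with missing values by Ayme et al. (2022). In these works the learner sees which entries are missing. Verchand et al. (2026) found statistical-computational gaps in parameter estimation when missingness can depend on the data. Our masks are independent of the data, and the difficulty persists when the parameters are known.

The closest hardness result is due to Gupta et al. (2024). From exponentially hard one-way functions, not necessarily local, they showed that posterior sampling from linear measurements needs exponential time at noise level $\Theta(1/\log^2 d)$. Their prior is designed to contain the one-way function. We can choose only two covariance matrices, our noise level is constant, and we rule out even weak correlation with one coordinate of the signal.

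Sparse recovery is hard in the worst case (Natarajan, 1995) and, for suitable ill-conditioned designs, under lattice assumptions (Gupte et al., 2024). Efficient samplers for spike-and-slab posteriors were given by Montanari and Wu (2024) and Kumar et al. (2025) under conditions on the design. We know of no earlier average-case hardness result for a randomly masked Gaussian vector in well-conditioned Gaussian noise.

**Notation.** We write $q=1-p$, $d_H$ for Hamming distance, and $H_2$ for binary entropy in bits. Total variation distance is $\mathrm{TV}$, and relative entropy in nats is $\mathrm{KL}$. The expected maximum of $K$ independent standard Gaussians is $\mu_K$.

## 2 PROBLEM STATEMENT

For each round $t$ and arm $a\in[K]$, draw independently
$$z_{a,t}\sim\mathcal N(\nu_f,\Sigma_f),\qquad \varepsilon_{a,t}\sim\mathcal N(0,\Sigma_n),\qquad m_{a,t}\sim\mathrm{Ber}(p)^{\otimes d}.$$
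The agent sees $x_{a,t}=z_{a,t}\circ m_{a,t}+\varepsilon_{a,t}$ for all arms. It selects $a_t$ and receives $y_t=z_{a_t,t}^\top\theta^\star+\eta_t$, where the $\eta_t$ are i.i.d., centered, 1-sub-Gaussian, and independent of everything else. An instance is *$\kappa$-conditioned* if
$$\|\nu_f\|_2\le1,\qquad \|\theta^\star\|_2\le1,\qquad \Sigma_f\preceq I,\qquad \kappa^{-1}I\preceq\Sigma_n\preceq I .$$
For constant $\kappa$, such parameters satisfy the assumptions of Kim et al. (2023). We do not remove outlying arms.

**Objective function.** Let $\phi(x)=\mathbb E[z^\top\theta^\star\mid x]$. The oracle maximizes $\phi(x_{a,t})$, and the regret is
$$R(T)=\sum_{t=1}^T\mathbb E\Big[\max_a\phi(x_{a,t})-\phi(x_{a_t,t})\Big].$$

A policy has *size $S$* if, for every round, history, and random seed, a Boolean circuit of size $S$ computes $a_t$ from the current features. Such a circuit may read the signs of its real inputs and their binary digits in places $2^{-S},\dots,2^S$. Negations are free. The circuit may depend arbitrarily on the instance and on the past, so a lower bound on size applies even to an agent that has nothing left to learn.

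**Challenges.** Consider a toy example with $d=4$ and $z=(g,g,g,g)$. Let the noise be small along $(1,1,1,-1)$ and large in all orthogonal directions. The agent then sees little more than
$$g\,(m_1+m_2+m_3-m_4).$$
A value near zero indicates that either everything is missing, or $m_4=1$ and exactly one of $m_1,m_2,m_3$ equals 1. It does not indicate which one. Thus correlated noise can pose combinatorial constraints on the mask.

This suggests that some observations are hard to interpret, but regret depends on *typical* observations. We cannot plant a solution in the mask, because its bits are independent. They usually violate a prescribed constraint, and the size of the violation reveals information about them. Moreover, at a constant signal-to-noise ratio, every part of a construction fails or leaks at a constant rate.

**Contribution.** We first show that unlimited computation gives regret $\tilde O(d\sqrt{KT})$. Our main result, Theorem 1, shows that subexponential policies can be almost as poor as random play while the oracle is almost perfect. Its proof makes the observation reveal a prescribed local Boolean function of the mask and almost nothing else. Theorem 2 gives an efficient approximation of the oracle when the noise dominates by a logarithmic factor.

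## 3 WARM-UP: UNLIMITED COMPUTATION

**Bayesian oracle strategy.** For a mask $m$, let $D_m=\mathrm{diag}(m)$ and $\Sigma_m=D_m\Sigma_fD_m+\Sigma_n$.

**Proposition 1.** *We have $\phi(x)=\sum_{m}\mathbb P(m\mid x)\,\phi_m(x)$, where*
$$\mathbb P(m\mid x)\propto p^{|m|}q^{d-|m|}\,\mathcal N(x;D_m\nu_f,\Sigma_m),\qquad
\phi_m(x)=\theta^{\star\top}\big(\nu_f+\Sigma_fD_m\Sigma_m^{-1}(x-D_m\nu_f)\big).$$

*Proof.* Given $m$, the pair $(z,x)$ is Gaussian with cross-covariance $\Sigma_fD_m$. Apply Gaussian conditioning and Bayes' rule. ∎

So $2^d\,\mathrm{poly}(d)$ operations always suffice. If the mask were disclosed, one linear system would suffice.

**Algorithm and regret analysis.** Although the mixture has $2^d$ components, it has only $O(d^2)$ parameters. Running Regressor Elimination (Agarwal et al., 2012) over a net of parameters gives the following bound, proved in Appendix A.1.

**Proposition 2.** *A policy that knows only $d,K,T,\kappa$ achieves $R(T)=\tilde O(d\sqrt{KT})$ on every $\kappa$-conditioned instance. The hidden factor is polylogarithmic in $d,K,T,\kappa$ and does not depend on $p$.*

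## 4 HIDDEN MISSING ENTRIES WITH LIMITED COMPUTATION

We use the existence of exponentially hard local one-way functions. Goldreich (2000) proposed a candidate, and Applebaum (2017) derived Gap-ETH from an assumption of this kind.

**Assumption 1.** *There are constants $k_0$ and $\beta_0\in(0,1]$ and, for every large $N$, a map $f_N:\{0,1\}^N\to\{0,1\}^{k_0N}$ with two properties. Each output depends on at most $k_0$ inputs. For uniform $s$, no circuit of size $2^{\beta_0N}$ finds a preimage of $f_N(s)$ with probability above $2^{-\beta_0N}$.*

Suppose that $\nu_f=0$ and $\mathrm{Var}(z^\top\theta^\star)=\sigma^2$. Random play then earns $0$ per round in expectation. An agent who knows $\theta^\star$ and sees the true features earns $\sigma\mu_K$.

**Theorem 1.** *Suppose Assumption 1 holds. Fix $p\in(0,1)$, $K\ge2$, and $\epsilon\in(0,1/2)$. There are constants $\kappa,\sigma,c>0$ such that, for every large $d$, some $\kappa$-conditioned instance with $\nu_f=0$ and $\mathrm{Var}(z^\top\theta^\star)=\sigma^2$ has the following properties.*

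1. *The Bayesian oracle has expected reward at least $(1-\epsilon)\sigma\mu_K$ per round.*
2. *Every policy of size $2^{cd}$ has expected reward at most $\epsilon\sigma\mu_K$ in every round.*

*Consequently, every such policy satisfies*
$$R(T)\ge(1-2\epsilon)\,\sigma\mu_K\,T\qquad\text{for all }T.$$
*In this instance $\theta^\star$ is a coordinate vector, and $\Sigma_f,\Sigma_n$ have $O(1)$ nonzero entries per row.*

By Proposition 1, the exponent has the right order. The missing probability may be any positive constant below 1, whereas the oracle is linear when it is zero.

*Proof sketch.* The full proof is in Appendix A.2. We extract a nearly uniform sign vector $s$ from part of the mask, and aim to reveal only $F(s)$ for a local one-way function $F$.

For each output of $F$, fresh mask bits guess a certificate that the output equals 1. We form a linear combination $\Phi$ of masked Gaussian entries that vanishes when the guess is correct and is a nondegenerate Gaussian otherwise. The noise covariance lets the agent read $\lambda\Phi+hN$, where $h$ is Gaussian and $N$ counts the surviving entries in a large group. A correct guess puts the reading on the lattice $h\mathbb Z$. An incorrect guess gives a nearly uniform phase, while $N$ hides the magnitude of $\Phi$. Repeating the test reveals the output bit and almost nothing more.

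The total leakage is a small constant times the dimension, which exponential hardness can absorb. We obtain a sign that can be decoded but is mildly hard to predict. A product of several such signs is almost unpredictable, and we use it to conceal the sign of the reward. ∎

**An efficient algorithm under strong noise.** Define
$$\mathrm{snr}=(\|\Sigma_f\|_2+\|\nu_f\|_\infty^2)\,\|\Sigma_n^{-1}\|_2 .$$
The instances of Theorem 1 have $\mathrm{snr}\le\kappa$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for every $p$ and every $\kappa$-conditioned instance with $0<\mathrm{snr}\le c$. A randomized policy that knows the parameters and uses $\mathrm{poly}(d,K,T)$ real operations per round achieves*
$$R(T)\le1+C\sqrt{dK}\,e^{-c/\mathrm{snr}}\,T .$$

The policy adds an auxiliary Gaussian field that makes the mask bits conditionally independent. It sums out the mask and runs Langevin sampling on a log-concave approximation of the result. Appendix A.3 gives the details.

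For fixed $K$, the regret per round therefore tends to zero as $d,T\to\infty$ when $\mathrm{snr}\le c/\log d$. Together, the two theorems locate the onset of hardness within a factor $O(\log d)$.

## 5 DISCUSSION ON EXTENSIONS

The proof of Theorem 1 works with one arm at a time, so it also applies to denoising. One coordinate of $z$ is determined by $x$ up to arbitrarily small relative mean squared error, yet every circuit of size $2^{cd}$ is nearly uncorrelated with it. The lower bound also covers the model $(z+\varepsilon')\circ m+\varepsilon$, which contains both orders.

There is a reason to let $\kappa$ depend on $\epsilon$. Take $\nu_f=0$ and $v=\Sigma_f\theta^\star\ne0$. Jensen's inequality gives $\mathbb E\phi^2\le\mathbb E\phi_m^2\le\kappa p\|v\|_2^2$. The linear score $v^\top x$ has variance at most $2\|v\|_2^2$ and covariance $p\|v\|_2^2$ with the reward. It therefore explains at least a fraction $p/(2\kappa)$ of the variance that the oracle explains.

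## 6 CONCLUSION

We exchanged the order of noise and erasure in contextual linear bandits with Gaussian features. The Bayesian oracle remains learnable at rate $\sqrt T$. Under Assumption 1, however, obtaining even a small part of its gain can require exponential computation.

**Limitation:** Theorem 1 is conditional, and its constants are very large. Its noise is correlated, and we do not know whether isotropic noise can be hard. Theorem 2 assumes known parameters, and the logarithmic gap between the two theorems remains open.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- A. Agarwal, M. Dudík, S. Kale, J. Langford, R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.
- B. Applebaum. Exponentially-hard gap-CSP and local PRG via local hardcore functions. FOCS, 2017.
- A. Ayme, C. Boyer, A. Dieuleveut, E. Scornet. Minimax rate of consistency for linear models with missing values. arXiv:2202.01463, 2022.
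- R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. J. Funct. Anal., 2019.
- A. Dalalyan, A. Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. Stoch. Process. Appl., 2019.
- G. Dasarathy, V. Gattani, L. Jain. Stochastic linear bandits with partially observed actions. arXiv:2607.08971, 2026.
- O. Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.
- O. Goldreich, N. Nisan, A. Wigderson. On Yao's XOR-lemma. ECCC TR95-050, 1995.
- S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.
- A. Gupte, N. Vafa, V. Vaikuntanathan. Sparse linear regression and lattice problems. TCC, 2024.
- Y. Ishai, E. Kushilevitz. Randomizing polynomials. FOCS, 2000.
- B. Jang, J. Nepper, M. Chevrette, J. Handelsman, A. Hero. High dimensional stochastic linear contextual bandit with missing covariates. arXiv:2207.11165, 2022.
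- J. Kim, S.-Y. Yun, M. Jeong, J. Nam, J. Shin, R. Combes. Contextual linear bandits under noisy features: towards Bayesian oracles. AISTATS, 2023; arXiv:1703.01347.
- S. Kumar, P. Sarkar, K. Tian, Y. Zhu. Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798, 2025.
- A. Montanari, Y. Wu. Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550, 2024.
- B. Natarajan. Sparse approximate solutions to linear systems. SIAM J. Comput., 1995.
- F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal., 2000.
- K. Verchand, A. Pensia, S. Haque, R. Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712, 2026.
- H. Yan, H. Zhang, Y. Guo. Learning with incomplete context: linear contextual bandits with pretrained imputation. arXiv:2510.09908, 2025.

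## A APPENDIX

### A.1 Proof of Proposition 2

We use the following result of Agarwal et al. (2012). Suppose the rounds are i.i.d., rewards lie in $[0,1]$, and the mean reward function belongs to a known finite class $\mathcal H$ of $[0,1]$-valued functions. Then Regressor Elimination has expected regret $O(\sqrt{KT\log(|\mathcal H|T)})$.

Let $[\cdot]_B$ denote clipping to $[-B,B]$, where $B=C\sqrt{\log(KT)}$. For an instance $\mathcal I$, write $z=\nu_f+\Sigma_f^{1/2}g$ with $g$ standard Gaussian, and set
$$Y_{\mathcal I}(g)=[z^\top\theta^\star]_B,\qquad \psi_{\mathcal I}(x)=\mathbb E_{\mathcal I}[Y_{\mathcal I}\mid x].$$
By sub-Gaussian tails, both $\psi_{\mathcal I}$ and $\mathbb E[[y]_B\mid x]$ are within $(KT)^{-2}$ of $\phi$ in $L^1$.

Suppose the parameters $(p,\nu_f,\Sigma_f^{1/2},\Sigma_n,\theta^\star)$ of two $\kappa$-conditioned instances differ entrywise by at most $\iota$. Couple the masks, and apply Pinsker's inequality to the Gaussian law of $x$ given $(g,m)$. This shows that the two laws of $(g,m,x)$ are at distance $\mathrm{TV}\le\mathrm{poly}(d,\kappa)\iota$. Testing against the sign of $\psi_{\mathcal I}-\psi_{\mathcal I'}$ gives
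$$\mathbb E_{\mathcal I}|\psi_{\mathcal I}-\psi_{\mathcal I'}|\le\mathbb E|Y_{\mathcal I}-Y_{\mathcal I'}|+4B\,\mathrm{TV}\le B\,\mathrm{poly}(d,\kappa)\,\iota .$$
Hence a net of log-cardinality $O(d^2\log(d\kappa KT))$ contains an $\mathcal I'$ for which this is at most $(KT)^{-2}$.

Run Regressor Elimination on the functions $(1+\psi(x_a)/B)/2$ from the net. Feed it Bernoulli rewards of mean $(1+[y_t]_B/B)/2$. Except with probability $O(1/(KT))$, this run can be coupled to a run whose mean rewards are given exactly by $\psi_{\mathcal I'}$. The regret measured by $\psi_{\mathcal I'}$ is therefore $\tilde O(d\sqrt{KT})$. Replacing $\psi_{\mathcal I'}$ by $\phi$ changes it by $O(1)$. ∎

### A.2 Proof of Theorem 1

#### Step 1: A one-way function that can be decoded

We first append sparse parities to the one-way function, so that a noisy output nearly determines the input. This use of local hashing follows Applebaum (2017). We identify input bits with signs.

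**Lemma 1.** *There is $\beta>0$ with the following property. For every $\gamma>0$ there are $\Delta\ge1\ge\tau>0$ such that, for all large $n$, some map $F$ from $\{\pm1\}^n$ to bit strings and some set $G\subseteq\{\pm1\}^n$ of density at least $1-e^{-\tau n}$ satisfy:*

*(a) Each output is nonconstant and uses at most $\Delta$ inputs. Each input is used by at most $\Delta$ outputs.*

*(b) If $s\in G$ and $d_H(F(s),F(s'))\le\tau n$, then $d_H(s,s')\le\gamma n$.*

*(c) For uniform $s$, every circuit $\mathsf C$ of size $2^{\beta n}$ satisfies $\mathbb P(s\in G,\ \mathsf C(F(s))=s)\le2^{-\beta n}$.*

*Proof.* Take $N=n+\lfloor\beta_0n/2\rfloor$ and fix the $N-n$ most used inputs of $f_N$. For a constant $\Delta_0\ge2$, the resulting map $f$ has at most $\Delta_0n$ outputs and uses each input at most $\Delta_0$ times. Circuits of size $2^{\beta_0n}$ invert $f$ with probability at most $2^{N-n-\beta_0N}\le2^{-\beta_0n/2}$.

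Let $\iota=\beta_0/30$, and choose $w\in(0,1)$ with $(1+2w)^{\Delta_0}\le2^\iota$. Define
$$Z(s)=\sum_{s'}w^{d_H(f(s),f(s'))},\qquad Z_0(s)=|f^{-1}(f(s))|,\qquad \bar h=\mathbb E\log_2Z\in[0,n].$$
Flipping one input changes $\log_2Z$ by at most $\Delta_0\log_2(1/w)$. Also,
$$\mathbb E[Z/Z_0]=2^{-n}\sum_{s'}\sum_{y\in\mathrm{Im}f}w^{d_H(y,f(s'))}\le(1+w)^{\Delta_0n}\le2^{\iota n}.$$
By McDiarmid's and Markov's inequalities, there is a set $G_0$ of density $1-e^{-\Omega(n)}$ on which
$$Z(s)\le2^{\bar h+\iota n},\qquad Z_0(s)\ge2^{\bar h-3\iota n}.\tag{1}$$

Obtain $F_0$ by appending $\ell=\lceil\bar h+4\iota n\rceil\le2n$ independent random parities to $f$. Each parity picks $k'$ uniform indices with replacement and keeps each pick with probability $1/2$. Here $k'$ is a constant with $e^{-\gamma k'}\le w$.

If $d_H(s,s')>\gamma n$, a parity agrees on $s$ and $s'$ with probability between $1/2$ and $(1+w)/2$. For $s\in G_0$, it follows that
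$$\mathbb E\sum_{s':\,d_H(s,s')>\gamma n}w^{d_H(F_0(s),F_0(s'))}\le Z(s)\Big(\frac{1+2w}2\Big)^{\ell}\le2^{-2\iota n}.$$
Choose $\tau\in(0,1]$ with $w^{2\tau}\ge2^{-\iota}$. Call $s$ *bad* if some $s'$ with $d_H(s,s')>\gamma n$ has $d_H(F_0(s),F_0(s'))\le2\tau n$. Each $s\in G_0$ is bad with probability at most $2^{-\iota n}$.

Delete every parity that picks an index picked more than $\Delta'$ times in total. A given pick coincides with at most $2k'$ other picks in expectation. So the expected number of deletions is at most $4k'^2n/\Delta'$, which is at most $\tau n/3$ for a large constant $\Delta'$.

We can therefore fix the parities so that at most $\tau n$ are deleted and the bad part of $G_0$ has density at most $3\cdot2^{-\iota n}$. Let $G$ be the rest of $G_0$, and let $F$ consist of the remaining nonconstant outputs. Then (a) and (b) hold. The density bound holds after decreasing $\tau$.

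For (c), invert $f$ by guessing the remaining parities uniformly and running $\mathsf C$. Distinct strings $s$ with $\mathsf C(F(s))=s$ have distinct values $F(s)$. By (1), the success probability is at least
$$\sum_{s\in G:\ \mathsf C(F(s))=s}Z_0(s)\,2^{-n-\ell}\ \ge\ 2^{-7\iota n-1}\,\mathbb P(s\in G,\ \mathsf C(F(s))=s).$$
Since this is at most $2^{-\beta_0n/2}$, (c) holds with $\beta=\beta_0/4$. ∎

#### Step 2: The instance

**Networks.** A *network* consists of independent standard Gaussians called *amplitudes*, a list of *cells*, and a matrix $A$. Each cell has an independent $\mathrm{Ber}(p)$ mask and a *value*, which is a fixed linear combination of amplitudes. Let $\zeta$ be the vector of values, and let $u=\zeta\circ m$. For $\delta,\alpha\in(0,1)$, the *view* is
$$O=(Au+\delta\xi,\ \alpha u+\xi'),$$
where $\xi,\xi'$ are independent standard Gaussian vectors. We call the entries of its first part *readings* and those of its second part *leaks*.

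A network defines features and noise by
$$z=(\alpha\zeta,\ 0),\qquad\varepsilon=(\xi',\ \alpha\delta\xi-A\xi').\tag{2}$$
The observation $x=(x',x'')$ satisfies $x'=\alpha u+\xi'$ and $x''+Ax'=\alpha(Au+\delta\xi)$. Thus $x$ and $O$ are invertible linear images of each other.

**Blocks.** Block $i$ has its own amplitude $g_i$ and $2r$ cells of value $g_i$, with masks $(m_{ij},m'_{ij})_{j\le r}$. Its *sign* $s_i$ is the first nonzero difference $m_{ij}-m'_{ij}$, as in von Neumann's extractor. If there is none, the block is *degenerate* and $s_i=1$. This has probability $\vartheta=(p^2+q^2)^r$. Let $\omega_i$ indicate that all $2r$ masks are zero.

**Tests.** Let $b\in\{0,1\}^l$ list the masks of a few blocks, and let $g_{[j]}$ be the amplitude of the block containing $b_j$. Let $\mathsf P$ be a nonconstant predicate of $b$, and put $E=\mathsf P^{-1}(1)$.

A *test* of $\mathsf P$ creates amplitudes $h_0$ and $(h_j,h'_j)_{j\le l}$. It also creates cells with masks $w_0$, $(w_j,\bar w_j)_{j\le l}$, and $(v_e)_{e\in E}$, which we call its *guess*. Set
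$$\Phi=h_0\Big(w_0-\sum_{e\in E}v_e\Big)+\sum_{j=1}^l\Big[h_j(w_0-w_j-\bar w_j)+h'_j\Big(w_j-\sum_{e\in E}v_ee_j\Big)+2^jg_{[j]}(w_j-b_j)\Big].$$
The value of each guess cell is defined to be the coefficient of its mask in $\Phi$. Then $\Phi$ is a fixed linear combination of entries of $u$. Hiding a violated equation behind a random multiplier is a device from randomizing polynomials (Ishai and Kushilevitz, 2000).

Given the masks, $\Phi$ is an integer combination of amplitudes. The test *passes* if all coefficients of this combination vanish. By uniqueness of binary expansions, passing requires $w_j=b_j$ for all $j$. There are then two ways to pass:

- $w_0=0$, the whole guess is zero, and $b=0$;
- $w_0=1$, $\bar w_j=1-b_j$ for all $j$, $b\in E$, and $v_b$ is the only nonzero $v_e$.

The probability of passing given $b$ is therefore
$$\pi(b)=\pi_1\mathsf P(b)+\pi_0\mathbf 1\{b=0\},\qquad\pi_1=p^{l+2}q^{l+|E|-1},\quad\pi_0=q^{2l+|E|+1}.\tag{3}$$

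Each test has a positive integer *color* $\chi$. Put $\lambda=\delta^{-3\chi}$ and $M=\lceil\lambda^2\delta^{-4}\rceil$. The test creates one more amplitude $h$ and $M+1$ cells of value $h$. Let $N\sim\mathrm{Bin}(M,p)$ be the sum of the first $M$ masks, and let $w_*$ be the last mask. The test has two readings,
$$Y=\lambda\Phi+hN+\delta\xi_1,\qquad Y'=Mhw_*+\delta\xi_2 .$$
Gupta et al. (2024) also store bits in the fine lattice structure of a coordinate. Here the masks generate the lattice.

**The full network.** A *core* consists of blocks $1,\dots,n$ and $J$ tests of each output of $F(s_1,\dots,s_n)$. Color these tests greedily with at most $\Delta^2J$ colors, so that tests sharing a block have different colors. For an index $i^\star$ chosen in Step 4, the full network contains:

- $k$ independent copies of the core, whose signs at $i^\star$ have product $s_\times$;
- a new block $0$, with readings $X_j=g_0(m_{0j}-m'_{0j})+\delta\xi_{0j}$ for $j\le r$;
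- $J$ *link tests* of the predicate $\{s_0s_\times=1\}$, with the next $J$ colors.

Order all tests by color. The reward will be a multiple of $g_0$. For the analysis only, let $\tilde g=g_0+\delta\tilde\xi$ with a fresh standard Gaussian $\tilde\xi$.

**Constants.** Given a small $\epsilon_0>0$, choose the following in order.

1. Take $\rho\in(0,1/8)$ with $H_2(4\rho)\le\beta/8$, and $k$ with $(1-2\rho)^k\le\epsilon_0$.
2. Apply Lemma 1 with $\gamma=\rho\epsilon_0/(2k)$, and put $\epsilon_1=\gamma\tau/(4\Delta)\le\epsilon_0$.
3. Take $r$ so that $\vartheta\le\epsilon_1/3$ and $1+3\vartheta\le\min\{2^{\beta/2},e^{\tau/2}\}$.
4. Take $J$ so that $e^{-J(p\pi_1)^2/8}\le\epsilon_1/3$ for all nonconstant predicates on at most $2r\max\{\Delta,k+1\}$ bits.
5. Take $\delta$, and then $\alpha$, to be sufficiently small powers of 2.

Finally, let $n$ be large. Below, $C$ and $O(\cdot)$ may depend on $p$ and choices 1–4. The constant $C_\delta$ may also depend on $\delta$, and $C_0$ is absolute. None depends on $\alpha$, $n$, or $i^\star$.

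#### Step 3: What a test reveals

For a test $t$, let $Q^t_\pi$ be the law of
$$\big(h(N+IU)+\delta\xi_1,\ \ Mhw_*+\delta\xi_2\big),$$
where $U\sim\mathrm{Unif}[0,1]$ and $I\sim\mathrm{Ber}(1-\pi)$ are independent of everything else. Let $\mathcal F_t$ be generated by the masks and leaks of all cells not created by $t$, the readings of earlier tests, and $(X_1,\dots,X_r,\tilde g)$. Let $P^t$ be the conditional law of $(Y,Y')$ given $\mathcal F_t$.

**Lemma 2.** *We have $\mathbb E\,\mathrm{TV}(P^t,Q^t_{\pi(b)})\le C\delta$. Moreover, let $W$ be the density of two independent standard Cauchy variables, and set $\tilde Q^t_\pi=(1-\delta)Q^t_\pi+\delta W$. Then*
$$\mathbb E\,\mathrm{KL}(P^t\,\|\,\tilde Q^t_{\pi(b)})\le C\delta^{1/3}\log(1/\delta).$$

*Proof.* The guess is independent of $\mathcal F_t$, so the conditional probability of passing is $\pi(b)$. On a pass, $\Phi=0$ and the readings have exactly the law for $I=0$.

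Now fix a failing guess. Given $\mathcal F_t$, the amplitudes are jointly Gaussian. Consider the amplitude $g_i$ of a block used by $t$. It enters at most $C$ of the real observations generating $\mathcal F_t$. Every earlier test using that block has color at most $\chi-1$. Hence each of these observations has coefficient at most $C\delta^{-3(\chi-1)}$ on $g_i$, and independent noise of standard deviation at least $\delta$.

Even given all other amplitudes, $g_i$ therefore has conditional variance at least $\delta^{6\chi-4}/C$. The amplitudes created by $t$ have conditional variance 1. Some amplitude has a nonzero integer coefficient in $\Phi$. Thus $\lambda\Phi$ is conditionally Gaussian with standard deviation at least $\delta^{-2}/C$.

Condition also on $h,w_*,\xi_1,\xi_2$, and put $V=\lambda\Phi/h$. Averaging a density over unit intervals changes it in $L^1$ by at most the integral of its absolute derivative. Therefore
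$$\mathrm{TV}(V,\lfloor V\rfloor+U)\le C|h|\delta^2 .$$
The binomial law is unimodal, so $\mathrm{TV}(N+j,N)\le C|j|/\sqrt M$ for every integer $j$. As $N$ is independent of $V$, we obtain, conditionally,
$$\mathrm{TV}(V+N,\ U+N)\le C|h|\delta^2+C(1+\mathbb E|V|)/\sqrt M .$$
Discard the event $|h|<\delta$, which has probability at most $\delta$. Averaging, and using $\mathbb E|\Phi|\le C$ and $\sqrt M\ge\lambda\delta^{-2}$, proves the first claim.

For the second claim, write $P,Q,\tilde Q$ for the three densities and let $\mathcal B=\{P>(1+\delta^{1/3})Q\}$. By the first claim, $(Y,Y')\in\mathcal B$ with probability at most $C\delta^{2/3}$. Outside $\mathcal B$, we have $\log(P/\tilde Q)\le\delta^{1/3}+2\delta$.

The reading noise gives $P\le\delta^{-2}$ everywhere, so $\log(P/\tilde Q)\le\log(\delta^{-3}/W)$. Evaluated at $(Y,Y')$, this upper bound has $L^2$ norm at most $C\log(1/\delta)$, because the readings have second moments at most $\delta^{-C}$. Cauchy–Schwarz on $\mathcal B$ completes the proof. ∎

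By convexity, both bounds remain true for any sub-$\sigma$-field of $\mathcal F_t$ that determines $b$. We may therefore replace the readings of several tests, one at a time, by conditionally independent draws from their laws $Q^t_{\pi(b)}$. The cost is $C\delta$ in total variation per test.

**Lemma 3.** *Each tested predicate can be recovered from its $J$ tests with error probability at most $\epsilon_1$.*

*Proof.* Put $\hat h=Y'/M$. Say that a test *clicks* if $|\hat h|\ge\delta^{1/4}$ and $\mathrm{dist}(Y,\hat h\mathbb Z)\le\delta^{1/2}$. Under $Q^t_\pi$ there are three cases.

- If $w_*=0$, then $|\hat h|\le\delta|\xi_2|$, so a click has probability $O(\delta^{1/4})$.
- If $w_*=1$ and $I=0$, then $|Y-\hat hN|\le\delta(|\xi_1|+|\xi_2|)$, so a click has probability $1-O(\delta^{1/4})$.
- If $w_*=1$ and $I=1$, then given everything except $U$, the reading $Y$ is uniform on an interval of length $|h|$. A click has conditional probability at most $\min\{1,\,2\delta^{1/4}+4\delta^{1/2}/|h|\}$, whose mean is $O(\delta^{1/4})$.

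The click probability is thus $p\pi+O(\delta^{1/4})$. Declare $\mathsf P(b)=1$ if at least $Jp\pi_1/2$ tests click. By (3), Hoeffding's inequality, and Lemma 2, the error probability for small $\delta$ is at most
$$\mathbb P(b=0)+e^{-J(p\pi_1)^2/8}+C\delta\le\epsilon_1 .\qquad∎$$

#### Step 4: A sign that is decodable but hard to predict

In this step, $O$ denotes the view of a single core.

**Lemma 4.** *There is an index $i^\star$ such that some function of $O$ predicts $s_{i^\star}$ with error at most $\epsilon_0/k$, while every circuit of size $2^{\beta n/2}$ has error greater than $\rho$.*

*Proof.* For either value of $s_i$, its joint probability with $\omega_i=0$ is at most $(1+\vartheta)/2$, and with $\omega_i=1$ at most $\vartheta$. Hence the law of $(s,\omega)$ is at most $(1+3\vartheta)^n$ times a law under which $s$ is uniform and independent of $\omega$. By Lemma 1, $\mathbb P(s\notin G)\le e^{-\tau n/2}$, and circuits of size $2^{\beta n}$ satisfy
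$$\mathbb P\big(s\in G,\ \mathsf C(F(s),\omega)=s\big)\le2^{-\beta n/2}.\tag{4}$$

*Decoding.* Since $F$ has at most $\Delta n$ outputs, Lemma 3 gives a word $\hat F$ with $\mathbb E\,d_H(\hat F,F(s))\le\gamma\tau n/4$. This distance is at most $\tau n/2$ with probability at least $1-\gamma/2$. Choose $\hat s$ to minimize $d_H(F(\hat s),\hat F)$. On that event, if $s\in G$, Lemma 1(b) gives $d_H(\hat s,s)\le\gamma n$. Therefore
$$\mathbb E\,d_H(\hat s,s)\le2\gamma n.\tag{5}$$

*Simulation.* Define a simulated view $O'$ as follows. Given the block masks, draw each test's readings independently from $\tilde Q^t_{\pi(b)}$, and draw all leaks from $\mathcal N(0,1)$. By (3), this requires only $(F(s),\omega)$.

Apply the chain rule for relative entropy to the block masks, then the tests in order, and then the leaks. Given $u$ and the readings, the true leaks have law $\mathcal N(\alpha u,I)$. By convexity, they contribute at most $\alpha^2\mathbb E\|u\|_2^2/2$. With Lemma 2 and data processing, we get
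$$\mathrm{KL}\big((s,O)\,\|\,(s,O')\big)\le Cn\delta^{1/3}\log(1/\delta)+C_\delta\alpha^2n\le\beta n/100.\tag{6}$$

*Hardness.* Call $i$ *hard* if every circuit of size $2^{\beta n/2}$ predicts $s_i$ from $O$ with error greater than $\rho$. Suppose fewer than $\rho n$ indices are hard. Combining predictors for the others gives a circuit $\mathsf D$ with $\mathbb E\,d_H(\mathsf D(O),s)\le2\rho n$. The event
$$\{s\in G,\ d_H(\mathsf D(O),s)\le4\rho n\}$$
then has probability at least $1/3$.

For any event $\mathcal E$, we have $\mathrm{KL}(P\|Q)\ge P(\mathcal E)\log(1/Q(\mathcal E))-\log2$. By (6), the same event with $O'$ in place of $O$ has probability at least $2^{-\beta n/8}$. There are at most $2^{\beta n/8}$ sets of at most $4\rho n$ positions. So, for one fixed set, flipping $\mathsf D(O')$ on that set returns $s$, with $s\in G$, with probability at least $2^{-\beta n/4}$.

Fix the simulator's randomness so that this probability does not decrease. Each digit of $O'$ is now a fixed function of $O(1)$ bits of $(F(s),\omega)$. We obtain a circuit of size $O(n2^{\beta n/2})$ that contradicts (4).

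Thus at least $\rho n$ indices are hard. By (5), one of them is decoded with error at most $2\gamma/\rho=\epsilon_0/k$. ∎

#### Step 5: Concealing the reward

We now apply Yao's XOR lemma. We include Levin's short argument (see Goldreich et al., 1995). From here on, circuits output $\pm1$.

**Lemma 5.** *Given the views of the $k$ cores, every circuit of size $S=2^{\beta n/3}$ satisfies $|\mathbb E[s_\times\mathsf C]|\le2\epsilon_0$.*

*Proof.* Let $c_j$ be the largest correlation of a size-$S$ circuit with the product of the signs at $i^\star$ in $j$ cores, and let $c_0=1$. Take a circuit on $j$ views. Let $\Gamma(o)$ be its correlation with the product of the last $j-1$ signs when its first view is fixed to $o$. Then $|\Gamma|\le c_{j-1}$.

Estimate $\Gamma(o)$ by an average $\hat\Gamma(o)$ over $n$ independent samples of the other views and signs. The mean absolute error is at most $n^{-1/2}$, and clipping to $[-c_{j-1},c_{j-1}]$ does not increase it.

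If $c_{j-1}>0$, compare $\hat\Gamma(o)$ with a uniform threshold in that interval. The resulting sign has mean equal to the clipped estimate divided by $c_{j-1}$. For fixed samples and threshold, it is computed by a circuit of size $O(nS)\le2^{\beta n/2}$. Lemma 4 therefore gives
$$c_j\le(1-2\rho)c_{j-1}+n^{-1/2},$$
which also holds if $c_{j-1}=0$. Hence $c_k\le\epsilon_0+kn^{-1/2}\le2\epsilon_0$. ∎

**Lemma 6.** *Let $O$ be the view of the full network. For every circuit $\mathsf C$ of size $2^{\beta n/3}$,*
$$\mathbb E\big(g_0-\mathbb E[g_0\mid O]\big)^2\le C_0\sqrt{\epsilon_0},\qquad|\mathbb E[g_0\mathsf C(O)]|\le C_0\sqrt{\epsilon_0}.$$

*Proof.* By Lemmas 3 and 4, we can recover $s_0s_\times$ and $s_\times$, each with error at most $\epsilon_0$. Their product is an estimate $\hat s_0$ of $s_0$. Set $\hat g=\hat s_0X_j$ for the first $j$ with $|X_j|>\sqrt\delta$, and set $\hat g=0$ if there is none.

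Suppose that $\hat s_0=s_0$, block 0 is nondegenerate, $|g_0|>2\sqrt\delta$, and $\delta|\xi_{0j}|\le\sqrt\delta$ for all $j$. Then $|\hat g-g_0|\le\sqrt\delta$. These conditions hold with probability at least $1-3\epsilon_0$. In all cases $|\hat g|\le|g_0|+\delta\max_j|\xi_{0j}|$, whose fourth moment is at most $C_0$ for small $\delta$. Cauchy–Schwarz gives the first bound.

For the second bound, modify the view in three stages.

1. Replace the leaks of the at most $C_\delta$ cells outside the cores by pure noise.
2. Replace the link readings by conditionally independent draws from $Q^t_{\pi(b)}$.
3. In those draws, replace $\pi(b)$ by $\pi_1\mathbf 1\{s_0s_\times=1\}$.

By Lemma 2 and (3), the joint law of $\tilde g$ and the view changes by at most $C_\delta\alpha+C\delta+\vartheta\le\epsilon_0$ in total variation. Call the modified view $O^\circ$. Then
$$|\mathbb E[g_0\mathsf C(O)]-\mathbb E[\tilde g\,\mathsf C(O^\circ)]|\le\delta+C_0\sqrt{\epsilon_0}.$$
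The view $O^\circ$ consists of the core views, the vector $X=(X_j)$, and variables generated from $s_0s_\times$ and fresh randomness.

Degeneracy of block 0 is independent of $\tilde g$, so it contributes at most $\vartheta\,\mathbb E|\tilde g|$. Condition on nondegeneracy. Negating $g_0$ and $\tilde\xi$ while exchanging each $m_{0j}$ with $m'_{0j}$ preserves the law. It fixes $X$ and $s_0\tilde g$, and it negates $s_0$. Thus $s_0$ is a fair sign independent of $(X,s_0\tilde g)$ and the cores.

It follows that the triple $(X,\ s_0\tilde g,\ s_0s_\times)$ is independent of the cores. Fix this triple and the fresh randomness. Then $\mathsf C$ is a circuit on the core views, and
$$\tilde g=(s_0\tilde g)(s_0s_\times)\,s_\times$$
is a fixed multiple of $s_\times$. By Lemma 5, the nondegenerate case contributes at most $2\epsilon_0\mathbb E|\tilde g|$. ∎

#### Step 6: From the network to regret

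The network has at most $C_\delta n$ cells and readings. The matrix $A$ and the matrix taking amplitudes to values have at most $C_\delta$ nonzero entries in each row and column, each of size at most $C_\delta$. In (2), the noise is the image of a standard Gaussian vector under
$$\begin{pmatrix}I&0\\-A&\alpha\delta I\end{pmatrix}.$$
This matrix and its inverse have norms bounded independently of $n$.

Multiply $z$ and $\varepsilon$ by a small power of 2. The resulting instance is $\kappa$-conditioned for a constant $\kappa$, and both covariances have $O(1)$ nonzero entries per row. Given $d$, take $n=\lfloor d/C_\delta\rfloor$ and pad with independent pure-noise coordinates. Let $\theta^\star$ select a cell of block 0. Then $z^\top\theta^\star=\sigma g_0$ for a constant $\sigma>0$.

By Lemma 6, the oracle earns
$$\mathbb E\max_a\phi(x_{a,t})\ge\sigma\mu_K-K\,\mathbb E|\phi(x)-z^\top\theta^\star|\ge\sigma\big(\mu_K-C_0K\epsilon_0^{1/4}\big).$$

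Next, a circuit of size $S\ge d$ on $x$ can be simulated on $O$ in size $\mathrm{poly}(S)$. To do so, apply the linear map $O\mapsto x$ with $3S$ binary places. A digit that the circuit reads is wrong only if an input overflows, or some $x_j$ is within a constant times $2^{-3S}$ of $2^{-S}\mathbb Z$. This has probability $o(1)$, since the inputs have Gaussian tails and each $x_j$ contains Gaussian noise of variance at least $1/\kappa$. For small $c$, the second bound of Lemma 6 therefore holds, up to $o(1)$, for circuits of size $2^{cd}+O(K)$ on $x$.

Finally, consider round $t$ of a policy of size $2^{cd}$. Fix an arm $a$, the history, the random seed, and the other arms' features. Then $2\cdot\mathbf 1\{a_t=a\}-1$ is such a circuit applied to $x_{a,t}$. Since the rewards are centered,
$$\mathbb E[z_{a_t,t}^\top\theta^\star]=\sum_a\mathbb E\big[z_{a,t}^\top\theta^\star\,\mathbf 1\{a_t=a\}\big]\le K\sigma\big(C_0\sqrt{\epsilon_0}+o(1)\big).$$
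Taking $\epsilon_0$ small in terms of $\epsilon$ and $K$ proves Theorem 1. ∎

### A.3 Proof of Theorem 2

We use the Gaussian decoupling of Bauerschmidt and Bodineau (2019), which Montanari and Wu (2024) applied to product spike-and-slab priors. Here the features may be correlated. Constants in this section are absolute.

**Summing out the mask.** Write $z=\nu_f+\Sigma_f^{1/2}g$ with $g$ standard Gaussian. Since $\|\Sigma_f^{1/2}\theta^\star\|_2\le1$, it suffices to approximate $\mathbb E[g\mid x]$ in Euclidean norm. Put $\varrho=\mathrm{snr}$. Rescale $z$ and $\varepsilon$ so that $\Sigma_n\succeq I$ and $\|\Sigma_f\|_2+\|\nu_f\|_\infty^2=\varrho$.

Let $u=z\circ m$ and $B=(I-\Sigma_n^{-1})^{1/2}$. With a fresh standard Gaussian vector $\xi$, define
$$\varphi=Bu+\xi,\qquad\psi=\Sigma_n^{-1}x+B\varphi,\qquad v=z/\sqrt\varrho .$$
Then $\psi-u=\Sigma_n^{-1}\varepsilon+B\xi$ is standard Gaussian. So each $v_i$ and $\psi_i$ has sub-Gaussian tails with absolute constants.

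In the joint log-density of $(g,m,\varphi,x)$, the terms involving $u$ add up to $\psi^\top u-\|u\|_2^2/2$. Summing over $m$, the posterior of $(g,\varphi)$ is
$$\mu_x\propto\exp\Big(-\tfrac12\|g\|_2^2-\tfrac12\|\varphi\|_2^2+\sum_i\Lambda(v_i,\psi_i)\Big),\qquad\Lambda(v,\psi)=\log\big(q+pe^{\sqrt\varrho\,v\psi-\varrho v^2/2}\big).$$
For fixed $x$, the map $(g,\varphi)\mapsto(v,\psi)$ is affine and 1-Lipschitz.

**A log-concave approximation.** The function $y\mapsto\log(q+pe^y)$ vanishes at zero, and its first two derivatives lie in $[0,1]$. Hence, on $[-2L,2L]^2$,
$$|\Lambda|\le C\sqrt\varrho L^2,\qquad\|\nabla\Lambda\|\le C\sqrt\varrho L,\qquad\|\nabla^2\Lambda\|\le C(\sqrt\varrho+\varrho L^2).$$
Fix a $C^2$ piecewise polynomial cutoff $\chi$ that equals 1 on $[-1,1]^2$ and vanishes outside $[-2,2]^2$. Set $\tilde\Lambda=\Lambda\cdot\chi(\cdot/L)$ with $L^2=c_1/\varrho$. For small enough $c_1$ and $\varrho$, we have $\|\nabla^2\tilde\Lambda\|\le1/2$ and $\|\nabla\tilde\Lambda\|\le C$ everywhere.

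Replacing $\Lambda$ by $\tilde\Lambda$ gives a density $\tilde\mu_x\propto e^{-U}$ with $\frac12I\preceq\nabla^2U\preceq\frac32I$ and $\|\nabla U(0)\|_2\le C\sqrt d$. For such a density, the logarithmic Sobolev and Talagrand inequalities (Otto and Villani, 2000) give
$$W_2^2(\mu_x,\tilde\mu_x)\le4\,\mathbb E_{\mu_x}\|\nabla\log(\mu_x/\tilde\mu_x)\|_2^2\le4\sum_i\mathbb E_{\mu_x}\|\nabla(\Lambda-\tilde\Lambda)(v_i,\psi_i)\|_2^2 .$$
The last gradient vanishes on $[-L,L]^2$ and has norm at most $C(|v_i|+|\psi_i|)$ elsewhere. Averaging over $x$ restores the unconditional law of $(v_i,\psi_i)$. Therefore
$$\mathbb E\,W_2^2(\mu_x,\tilde\mu_x)\le Cd\,e^{-2c/\varrho}.$$

**The policy.** Under the above bounds on $U$, Langevin Monte Carlo started at zero comes within $\iota$ of $\tilde\mu_x$ in $W_2$ after $\mathrm{poly}(d,1/\iota)$ gradient steps (Dalalyan and Karagulyan, 2019). Averaging polynomially many independent runs estimates the mean of $g$ under $\tilde\mu_x$ with root mean squared error at most $1/(2KT)$. This gives a score $\hat\phi$ with
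$$\|\hat\phi-\phi\|_{L^2}\le C\sqrt d\,e^{-c/\varrho}+\frac1{2KT}.$$
The policy selects the arm with the largest $\hat\phi$. Its expected regret in each round is at most
$$2\,\mathbb E\max_a|\hat\phi(x_{a,t})-\phi(x_{a,t})|\le2\sqrt K\,\|\hat\phi-\phi\|_{L^2}.$$
Summing over the $T$ rounds proves the theorem. ∎
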